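\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Sharp Limits of the Kautz--Singleton Construction for Probabilistic Group Testing: A COMP Transition at $d=\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $d$ uniformly random defectives among $N=q^k$ items from the Kautz--Singleton test matrix. Tran and Scarlett showed that COMP decoding succeeds with $(1/\ln 2+\varepsilon)d\log N$ tests for suitable $q=\Theta(d)$, provided that $d=\Omega(\log^2N)$. We determine how far this can be improved. For $d=O(\sqrt N)$, no choice of field, block length or evaluation points gives COMP a smaller constant, and $1/\ln2$ is attainable if and only if $d\ge(1-o(1))\ln N$. For $d\sim\lambda\ln N$ with $0<\lambda<1$, we find the exact, larger constant for both COMP and DD. For $d=o(\log N)$, every decoder needs $(1-o(1))(\ln N/\ln\frac{\ln N}{d})^2$ tests on this construction, and COMP matches this for suitable $q$. Finally, when $q/d$ tends to a positive constant and $(\log N)^{\omega(1)}\le d\le N^{o(1)}$, we prove unconditionally that no constant-depth circuit of polynomial size improves on the constant $1/\ln2$, whatever the evaluation points.
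\end{abstract}

\section{Introduction}

In group testing \cite{dorfman}, one searches for $d$ defective items among $N$ by testing pools, each test reporting whether its pool contains a defective. We consider the \emph{nonadaptive probabilistic} problem: the $T$ pools are fixed in advance, the defective set is uniformly random, and the error probability should vanish. See \cite{survey} for background and applications.

The leading constants are well understood for random designs. With near-constant column weight, the COMP decoder has a sharp threshold at $\frac1{\ln2}d\log N$ tests, and DD has the same constant in the sparse limit \cite{jas}. A spatially coupled design with a more elaborate polynomial-time decoder does better, and is optimal \cite{optimal}.

Explicit designs from error-correcting codes were analyzed in \cite{mazumdar,barg}. Inan \emph{et al.}\ \cite{inan} proved that the construction of Kautz and Singleton (KS) \cite{ks} needs only $O(d\log N)$ tests when $d=\Omega(\log^2N)$. They asked what happens for smaller $d$, and their simulations suggested that KS might have a better COMP constant than random designs. Under the same condition on $d$, Tran and Scarlett \cite{ts} lowered the constant from $4$ to $1/\ln2$. They showed that their method stops there, and left open whether another analysis could go further.

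We show that the constant cannot be lowered, and that the condition on $d$ can be relaxed exactly as far as $d\sim\ln N$. Our results hold for every choice of evaluation points.
\begin{itemize}
\item When $q/d$ tends to a positive constant, we prove a zero--one law for COMP with no lower bound on $d$ in terms of $N$ (Theorem~\ref{thm:law}).
\item We deduce the best COMP constant over all KS parameters for $\Omega(\log N)\le d\le O(\sqrt N)$. It is $1/\ln2$ for $d\ge\ln N$ and strictly larger for $d\sim\lambda\ln N$ with $\lambda<1$ (Theorem~\ref{thm:constant}).
\item For $d=o(\log N)$, we show that COMP is asymptotically optimal among all decoders for KS, and that KS is no longer order-optimal (Theorem~\ref{thm:sublog}).
\item When $q/d$ tends to a positive constant and $(\log N)^{\omega(1)}\le d\le N^{o(1)}$, we extend the converse to all polynomial-size circuits of bounded depth (Theorem~\ref{thm:circuits}).
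\end{itemize}

\section{Problem Setup and the KS Matrix}\label{sec:setup}

Logarithms written $\log$ are binary, and limits are taken as $N\to\infty$. The defective set $S$ is a uniform $d$-subset of the items. A decoder sees the set $Y$ of positive tests and returns $\widehat S$, and $P_e=\Pr(\widehat S\ne S)$. An item is \emph{covered} if all its tests are positive.
\begin{itemize}
\item \emph{COMP} returns all covered items.
\item \emph{DD} returns each item that is the only covered item in some test.
\end{itemize}

\subsection{Kautz--Singleton Construction}

Let $q$ be a prime power, let $2\le k\le n\le q$, and let $\Psi\subseteq\F_q$ have size $n$. The items are the $N=q^k$ polynomials of degree less than $k$. The tests are the $T=nq$ pairs in $\Psi\times\F_q$, and we identify an item $f$ with its set of tests $\{(a,f(a)):a\in\Psi\}$. Thus $Y=\bigcup_{f\in S}f$.

We call $\{a\}\times\F_q$ a \emph{block}. A \emph{word} is any set with one test from each block, so the items are $q^k$ of the $q^n$ words. Interpolation gives the two properties that we use.
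\begin{itemize}
\item[(P1)] For each set $J$ of at most $k$ tests, a uniform item and a uniform word contain $J$ with the same probability, which is at most $q^{-|J|}$.
\item[(P2)] Distinct items share at most $k-1$ tests.
\end{itemize}

\begin{definition}[Admissible parameters \cite{ts}]
A sequence $(q,d,k,N)$ with $N=q^k$ and $k\ge2$ is \emph{admissible} if $q\to\infty$ and $q/d\to c$ for some $c\in(0,\infty)$.
\end{definition}

We often use the \emph{independent model}, in which $Y=f_1\cup\dots\cup f_d$ for independent uniform items $f_i$. Conditioning on the $f_i$ being distinct gives the original model. If $d=O(\sqrt N)$, as is the case for admissible parameters, this event has probability bounded away from zero. Probabilities then grow by at most a constant factor on returning to the original model.

In the independent model, the probabilities that one given test is positive, and that two given tests of the same block are both positive, are respectively
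\begin{align*}
p&=1-(1-1/q)^d,\\
p_2&=1-2(1-1/q)^d+(1-2/q)^d\le p^2 .
\end{align*}
For admissible parameters, both have limits in $(0,1)$.

\subsection{Existing Bound}

\begin{theorem}[\cite{ts}]\label{thm:ts}
Given $\varepsilon>0$, some $c>0$ has the following property. On each admissible sequence with $q/d\to c$ and $d=\Omega(\log^2N)$, a suitable $n$ gives $T\le(1/\ln2+\varepsilon)d\log N$ and $P_e\to0$ under both COMP and DD.
\end{theorem}

We borrow one step of its proof. Let $P_{\rm cov}$ be the probability that a given item is contained in the union of a uniform $d$-subset of the other items. By translation, it does not depend on the item. Both decoders succeed unless some item is contained in the union of the defectives other than itself. Hence, for both,
\begin{equation}\label{eq:union}
P_e\le NP_{\rm cov}.
\end{equation}

\section{Sharp Limits for the KS Construction}

\subsection{A Zero--One Law}

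The analyses in \cite{inan,ts} bound $P_{\rm cov}$ through a tail bound for the number of roots of $d$ polynomials. The exponent there is of order $d/k$, which is too small for a union bound over $N$ items when $d=\Theta(\log N)$. We instead compute covering probabilities up to a factor $1+o(1)$.

In the independent model, put $m=\min\{2k,n-1\}$ and define, for each word $u$,
\[
\xi_u=\mathbf 1\{u\subseteq Y\text{ and }|f_i\cap u|\le m\text{ for all }i\}.
\]
By (P2), an item $g$ has $\xi_g=1$ exactly when it is covered and nondefective.

\begin{lemma}[Covering two words]\label{lem:cover}
For admissible parameters with $n=O(\log N)$, there is $\eta=dN^{-1+o(1)}$ such that all words $u,v$ satisfy
\[
\bigl|\E\xi_u\xi_v-p^jp_2^{n-j}\bigr|\le\eta\,p^jp_2^{n-j},\qquad j=|u\cap v|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cover}.

\begin{theorem}\label{thm:law}
For any admissible sequence and any $n$ and $\Psi$:
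\begin{itemize}
\item[(i)] if $Np^n\to0$, then $P_e\to0$ under COMP and DD;
\item[(ii)] if $Np^n\to\infty$, then $P_e\to1$ under COMP;
\item[(iii)] if $Np^n/T\to\infty$, then $P_e\to1$ under DD.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) combines \eqref{eq:union} with Lemma~\ref{lem:cover}. When $n=\Theta(q)$, a direct second moment argument does not give (ii), because fluctuations in the blocks change the number of false positives by a constant factor. We therefore compare the fraction of covered items with the fraction of covered \emph{words}, which fluctuates in the same way and is an explicit product over blocks. For (iii), we repeat this comparison inside each test. See Appendix~\ref{app:law}.
\end{proof}

\subsection{Main Bound: The Transition at $d=\ln N$}

For $0<\lambda\le1$, let $x_\lambda$ be the positive solution of $e^{-x}+e^{-x/\lambda}=1$, and define
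\[
C(\lambda)=\begin{cases}\lambda\ln2/x_\lambda^2,&0<\lambda<1,\\ 1/\ln2,&1\le\lambda\le\infty.\end{cases}
\]
The function $C$ is strictly decreasing on $(0,1]$ and unbounded near $0$. Some values are:
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\lambda$&$\ge1$&$1/2$&$1/4$&$1/10$&$1/100$\\
$C(\lambda)$&$1.44$&$1.50$&$1.67$&$2.13$&$6.00$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:constant}
Fix $\lambda\in(0,\infty]$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, on each admissible sequence with $q/d\to c$ and $\liminf d/\ln N\ge\lambda$, a suitable $n$ gives
\[T\le(C(\lambda)+\varepsilon)\,d\log N\]
and $P_e\to0$ under COMP and DD.
\item[(ii)] Take any sequence of KS matrices, admissible or not, with $d=O(\sqrt N)$ and $\limsup d/\ln N\le\lambda$. If
\[T\le(C(\lambda)-\varepsilon)\,d\log N,\]
then $P_e\to1$ under COMP. The same holds for DD with $\log(N/d)$ in place of $\log N$.
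\end{itemize}
\end{theorem}

Admissible sequences with $d/\ln N\to\lambda<\infty$ exist for every $c$: take $d=\lfloor q/c\rfloor$ and $k=\lfloor d/(\lambda\ln q)\rfloor$.

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:law}, we must minimize $nq$ subject to $Np^n\le1$ and $n\le q$. Without the second constraint, the optimum is $q\sim d/\ln2$ and $n\sim\log N$. This is feasible just when $d\ge(1-o(1))\ln N$. For smaller $d$, the optimum is the full-length code, with $T=q^2$ and $e^{-d/q}+N^{-1/q}=1$. See Appendix~\ref{app:constant}.
\end{proof}

\textbf{Comparison with existing works.} Part (i) with $\lambda=1$ replaces $d=\Omega(\log^2N)$ in Theorem~\ref{thm:ts} by $d\ge\ln N$. Part (ii) with $\lambda=\infty$ shows that no analysis of COMP can overcome the barrier of \cite[Lemma~3]{ts}. It also shows that the advantage over near-constant column weight observed in \cite{inan} does not affect the leading constant.

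Limited independence of code symbols was used for achievability in \cite{barg}. Potukuchi \cite{potukuchi} studied when a random set contains a Reed--Solomon codeword, for sets whose points are chosen independently. Here $Y$ is itself a union of codewords. Comparing a count with a simpler statistic that carries its fluctuations is a familiar device in random graphs \cite{janson}.

\subsection{Arbitrary Decoders for Very Small $d$}

\begin{theorem}\label{thm:sublog}
Let $1\le d=o(\log N)$, fix $\varepsilon\in(0,1)$, and put
\[T_0=\left(\frac{\ln N}{\ln((\ln N)/d)}\right)^2 .\]
For KS matrices with $T\le(1-\varepsilon)T_0$, every decoder has $P_e\to1$. For KS matrices with $n=q$ and $T=(1+\varepsilon+o(1))T_0$, both COMP and DD have $P_e\to0$.
\end{theorem}

The proof is a short count, given in Appendix~\ref{app:sublog}. Since $T_0/(d\log N)\to\infty$, Theorems~\ref{thm:constant} and~\ref{thm:sublog} settle the question of \cite{inan} for this construction. In the range $d=o(\log^2N)$, it can be order-optimal if and only if $d=\Omega(\log N)$.

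\subsection{Extension to Bounded-Depth Decoding}

COMP consists of $N$ AND gates, and DD adds a few more layers. We now allow any circuit of AND, OR and NOT gates with unbounded fan-in. Its inputs are the $T$ outcomes, and it has one output gate per item. Its \emph{size} is its number of nodes, including inputs and outputs. The circuit may depend on the matrix in any way, so preprocessing is free.

\begin{theorem}\label{thm:circuits}
For each $\varepsilon\in(0,1)$ and each depth $h$, there is $\gamma>0$ with the following property. Take an admissible sequence with $k\ge3$, and any $\Psi$ with
\[T\le\frac{1-\varepsilon}{\ln2}\,d\log\frac N{d^2}.\]
For large $N$, every circuit of depth $h$ and size at most $2^{d^\gamma}$ recovers $S$ with probability at most $2^{-d^\gamma}$.
\end{theorem}

The size is at least $N$, so the theorem is informative only when $d\ge(\log N)^{1/\gamma}$. For $(\log N)^{\omega(1)}\le d\le N^{o(1)}$, it covers all constant-depth circuits of polynomial size and matches Theorem~\ref{thm:ts}. For fixed $k$, the two bounds differ by the factor $1-2/k$.

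\begin{proof}[Proof sketch]
Let $Q$ be a product distribution on outcomes with about the right density. We show that the second moment of a low-degree polynomial in $Y$ is not much larger than it is under $Q$. Braverman's approximation of circuits \cite{braverman} then shows that a bounded-depth event that is very rare under $Q$ is also rare for $Y$. A successful decoder contradicts this, since it predicts all outcomes at an unused evaluation point. See Appendix~\ref{app:circuits}.
\end{proof}

\textbf{Comparison with existing works.} Coja-Oghlan \emph{et al.}\ \cite{phase} gave evidence of computational hardness in sparse group testing by showing that low-degree polynomials fail at a related detection problem. Their matrix is random, whereas Theorem~\ref{thm:circuits} concerns one explicit matrix. Bounded-depth lower bounds for other inference problems were obtained by a different method in \cite{gmz}.

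\section{Conclusion}

Under COMP, the KS construction matches the constant of the near-constant column weight design down to $d\sim\ln N$. It never improves on that constant, and falls behind for smaller $d$. We have not resolved the following questions.
\begin{itemize}
\item How many tests does the optimal decoder need on the full-length KS matrix when $d=\Theta(\log N)$?
\item Does Theorem~\ref{thm:circuits} hold with $\log(N/d)$ in place of $\log(N/d^2)$, as the converse for DD does?
\end{itemize}

\appendices

\section*{Table of Notation}
\noindent
\begin{tabularx}{\columnwidth}{lX}
\toprule
$q,k,n,\Psi$&Field size, dimension, length, evaluation points\\
$p,\ p_2$&Probability that one test, or two in a block, are positive\\
$\xi_u$&Indicator that $u$ is covered, with all overlaps at most $m$\\
$P$&Law of $Y$ in the independent model\\
$W$&Law of the union of $d$ independent uniform words\\
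$Q$&Product law of density $p_*=1-e^{-d/q}$\\
$\ell(x)$&$-\ln(1-e^{-x})$\\
\bottomrule
\end{tabularx}

\section{Proof of Lemma~\ref{lem:cover} (Covering Two Words)}\label{app:cover}

We start with a Bonferroni-type expansion, which is used again in Appendix~\ref{app:circuits}. For a real function $G$ on sets of tests, let $(M_tG)(y)=G(y\cup\{t\})$ and $\Delta_t=M_t-I$. These operators commute. Write $M_J=\prod_{t\in J}M_t$ and $\Delta_J=\prod_{t\in J}\Delta_t$, so that $M_w=\sum_{J\subseteq w}\Delta_J$ for each word $w$.

Order the blocks, and group the sets $J$ of size at least $k$ by their first $k$ elements. This gives
\begin{equation}\label{eq:expand}
M_w=U_0(w)+\dots+U_k(w),
\end{equation}
where
\begin{align*}
U_j(w)&=\sum_{J\subseteq w,\,|J|=j}\Delta_J\qquad(j<k),\\
U_k(w)&=\sum_{J\subseteq w,\,|J|=k}M_{w>J}\,\Delta_J .
\end{align*}
Here $w{>}J$ is the part of $w$ after the last element of $J$.

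Since $n=O(k\log q)$, every constant $K\ge1$ satisfies
\begin{equation}\label{eq:small}
K^k\binom nk+\binom n{2k}\le(O(\log q))^{2k}=N^{o(1)}.
\end{equation}

\emph{One defective.} Put $B=u\cup v$. Let $\mu$ and $\nu$ be the laws of $w\cap B$ when $w$ is a uniform item and a uniform word, respectively. Take a function $\phi$ with $|\phi|\le1$, apply \eqref{eq:expand} to $G(y)=\phi(y\cap B)$, and evaluate at $y=\varnothing$.

By (P1), the terms with $j<k$ have the same mean in both cases. Also $\Delta_JG=0$ unless $J\subseteq B$, and $|\Delta_JG|\le2^{|J|}$. As $B$ has at most two tests per block, the last term has mean absolute value at most $2^k\binom nk(2/q)^k$ in both cases. Therefore
\[
\sum_{A\subseteq B}|\mu(A)-\nu(A)|\le\frac{2\cdot4^k}{N}\binom nk .
\]

Call $A\subseteq B$ \emph{allowed} if $|A\cap u|\le m$ and $|A\cap v|\le m$. Allowed sets have size at most $4k$, and the other sets have size at least $m+1\ge k$. Let $\mu'$ be the restriction of $\mu$ to allowed sets, and put $\sigma=\mu'-\nu$ and $K=1/p_2=O(1)$. Then
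\begin{align*}
\tau&:=\sum_{A\subseteq B}|\sigma(A)|K^{|A|}\\
&\le K^{4k}\,\frac{2\cdot4^k}{N}\binom nk+\sum_{i\ge k}\binom ni\Bigl(\frac{2K}q\Bigr)^i .
\end{align*}
The last sum is at most $\binom nk(2K/q)^k(1+2K/q)^n$. By $n\le q$ and \eqref{eq:small}, we get $\tau\le N^{-1+o(1)}$ uniformly in $u,v$.

\emph{All defectives.} The blocks are independent under $W$, so $W(B\subseteq Y)=p^jp_2^{n-j}$. Each factor lies in $[p_2,1]$. Hence the probability that $d$ or fewer uniform words cover $B\setminus A$ is at most $K^{|A|}W(B\subseteq Y)$.

Now $\E\xi_u\xi_v$ is the mass that $(\mu')^{\otimes d}=(\nu+\sigma)^{\otimes d}$ gives to the $d$-tuples with union $B$. Expand this product. The term without $\sigma$ contributes $W(B\subseteq Y)$. By the preceding bound, each term with $i$ factors $\sigma$ contributes at most $\tau^iW(B\subseteq Y)$ in absolute value. The relative error is thus at most $(1+\tau)^d-1\le dN^{-1+o(1)}$, using $d=O(\sqrt N)$. \qed

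\section{Proof of Theorem~\ref{thm:law} (Zero--One Law)}\label{app:law}

We work in the independent model. When $n=O(\log N)$, the error in Lemma~\ref{lem:cover} satisfies $n\eta\to0$.

\subsection{Part (i)}
Deleting blocks can only increase $P_{\rm cov}$. We may therefore assume $n\le\lceil2\ln N/\ln(1/p)\rceil$, which preserves $Np^n\to0$ and, for large $q$, also $n\ge k$. The $f_i$ are distinct and differ from a given item $g$ with probability bounded away from zero. Thus $P_{\rm cov}=O(\E\xi_g)=O(p^n)$, by Lemma~\ref{lem:cover} with $u=v=g$. Now apply \eqref{eq:union}.

\subsection{Part (ii)}
Here $p^n\ge1/N$ eventually, so $n=O(\log N)$. Let $g,g'$ be uniform items and $w,w'$ uniform words, independent of each other and of the defectives. Averaging over $g$ or $w$ only, define
\[
X=\E_g\xi_g,\qquad Z'=\E_w\xi_w,\qquad Z=\Pr\nolimits_w(w\subseteq Y).
\]
COMP fails when $X>0$.

\emph{Step 1: $Z$ is not small.} Write the number of positive tests in block $a$ as $pq(1+\zeta_a)$, so that $Z=p^n\prod_a(1+\zeta_a)$. We have $\E\zeta_a=0$, and $\E\zeta_a^2\le1/(pq)$ because $p_2\le p^2$. The $\zeta_a$ are pairwise independent by (P1). Since $n\le q$, both $\E(\sum_a\zeta_a)^2$ and $\E\sum_a\zeta_a^2$ are at most $1/p$.

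The bounded differences inequality gives $\max_a|\zeta_a|\le1/2$ except with probability $2ne^{-\Omega(q)}$. On that event, $\ln(1+\zeta_a)\ge\zeta_a-\zeta_a^2$. Markov's inequality now yields
\begin{equation}\label{eq:Z}
\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \Pr(Z<2sp^n)=0 .
\end{equation}

\emph{Step 2: $Z'$ is close to $Z$.} We have $Z'\le Z$ and $\E(Z-Z')\le d\Pr(|f_1\cap w|>m)$. If $m=n-1$, this bound equals $dq^{-n}$, which is $o(p^n/n)$ since $n\ge2$. If $m=2k$, it is at most $d\binom n{2k}q^{-2k}\le dN^{-2+o(1)}$ by \eqref{eq:small}. In both cases,
\begin{equation}\label{eq:ZZ}
\E(Z-Z')=o(p^n/n).
\end{equation}

\emph{Step 3: $X$ is close to $Z'$.} Put $\rho=p/p_2$, so that $1\le\rho=O(1)$. The main term of Lemma~\ref{lem:cover} is
\[
p_2^n\rho^{|u\cap v|}=p_2^n\sum_{\Phi\subseteq\Psi}(\rho-1)^{|\Phi|}\,\mathbf 1\{u,v\text{ agree on }\Phi\}.
\]
For the pairs $(g,w)$ and $(w,w')$, its mean is exactly
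\[
\Gamma=p_2^n\Bigl(1+\frac{\rho-1}q\Bigr)^n=O(p^{2n}).
\]
By (P1) and (P2), the probability that $g,g'$ are distinct and agree on $\Phi$ is at most $q^{-|\Phi|}$ for every $\Phi$. The mean for $(g,g')$ is therefore at most $\Gamma+p^n/N$. Lemma~\ref{lem:cover} gives
\begin{align}
\E(X-Z')^2&=\E\xi_g\xi_{g'}-2\E\xi_g\xi_w+\E\xi_w\xi_{w'}\nonumber\\
&\le4\eta\Gamma+2p^n/N=o(p^{2n}).\label{eq:XZ}
\end{align}
By \eqref{eq:ZZ} and \eqref{eq:XZ}, $(X-Z)/p^n\to0$ in probability. With \eqref{eq:Z}, this shows $\Pr(X>0)\to1$.

\subsection{Part (iii)}
For a test $t$, define $X_t,Z'_t,Z_t$ as above, with $g$ and $w$ conditioned to contain $t$. Step~3 applies to the other $n-1$ blocks. Now $\Gamma$ becomes $p_2^n\rho(1+(\rho-1)/q)^{n-1}$, and $g=g'$ has probability $q/N$. Using $Np^n/T\to\infty$, we obtain
\[
\E(X_t-Z'_t)^2=O\Bigl(\eta+\frac q{Np^n}\Bigr)p^{2n}=o(p^{2n}/n).
\]
The average of $Z_t-Z'_t\ge0$ over all tests is $Z-Z'$, which is controlled by \eqref{eq:ZZ}.

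Fix $s>0$. Call $t$ \emph{exceptional} if $|X_t-Z'_t|\ge sp^n$ or $Z_t-Z'_t\ge sp^n$. By Markov's inequality, the expected number of exceptional tests is $o(T/n)=o(d)$.

Every positive test has $Z_t\ge Z$. So if $Z\ge2sp^n$, every positive test that is not exceptional has $X_t>0$. Such a test contains both a defective and a covered nondefective, and DD declares no item from it. DD therefore returns at most one item per exceptional test. Its success probability is at most $\Pr(Z<2sp^n)+o(1)$, and \eqref{eq:Z} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:constant} (Main Bound)}\label{app:constant}

If $d/q\to x\in(0,\infty)$, then $\ln(1/p)\to\ell(x)=-\ln(1-e^{-x})$. The function $x\ell(x)$ was optimized in \cite{ts}. With $z=e^{-x}$, its derivative is $z(\psi(z)-\psi(1-z))$, where $\psi(z)=-\ln(1-z)/z$ is strictly increasing. So $x\ell(x)$ increases strictly up to $x=\ln2$ and then decreases. In particular,
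\begin{equation}\label{eq:max}
x\ell(x)\le(\ln2)^2\qquad(x>0).
\end{equation}
Put $\lambda'=\min\{\lambda,1\}$. The ratio $x/\ell(x)$ increases from $0$ to $\infty$, and equals $\lambda'$ at $x_{\lambda'}\le\ln2$. Thus
\[
C(\lambda)=\frac{\ln2}{x_{\lambda'}\,\ell(x_{\lambda'})},
\]
which also gives the stated properties of $C$.

\emph{Part (i).} Choose $x<x_{\lambda'}$ close to $x_{\lambda'}$, and then a small $\delta>0$, so that
\[
\frac{(1+\delta)\ln2}{x\ell(x)}<C(\lambda)+\varepsilon,\qquad\frac{(1+\delta)x}{\ell(x)}<\lambda' .
\]
Take $c=1/x$ and $n=\lceil(1+\delta)\ln N/\ell(x)\rceil$. For large $N$, the first inequality gives the bound on $T$ and the second gives $n\le q$. Also $n\ge k=\ln N/\ln q$. Finally $Np^n=N^{-\delta+o(1)}$, so Theorem~\ref{thm:law}(i) applies.

\emph{Part (ii).} Since $N\le q^q$, we have $q\to\infty$. It suffices to treat subsequences on which $d/q\to x\in[0,\infty]$.

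Suppose that $x\in\{0,\infty\}$. Then $p$ tends to $0$ or $1$. By Markov's inequality, with probability $1-o(1)$ all but $o(T)$ outcomes are equal, so $Y$ lies in a fixed family of $2^{o(d\log N)}$ sets. A decoder is correct on at most one defective set for each value of $Y$, and $\binom Nd\ge2^{\Omega(d\log N)}$. Hence $P_e\to1$.

Now let $0<x<\infty$, so that the subsequence is admissible. Put $L=\ln N$ for COMP and $L=\ln(N/d)$ for DD. We claim that $\limsup n\ell(x)/L<1$.
\begin{itemize}
\item If $\lambda<1$ and $x>x_\lambda$, then $L\sim\ln N$, and $n\le q$ bounds the upper limit by $\lambda\ell(x)/x<1$.
\item Otherwise $x\ell(x)\le\ln2/C(\lambda)$. Since $n\sim xT/d$, the upper limit is at most $1-\varepsilon/C(\lambda)$.
\end{itemize}
For COMP this gives $Np^n\ge N^{\Omega(1)}$. For DD it gives $Np^n\ge dN^{\Omega(1)}$, while $T=O(d\log N)$. Parts (ii) and (iii) of Theorem~\ref{thm:law} finish the proof. \qed

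\section{Proof of Theorem~\ref{thm:sublog} (Very Small $d$)}\label{app:sublog}

Put $R=(\ln N)/d\to\infty$ and $q_0=\sqrt{T_0}=\ln N/\ln R$. Then $q_0/d=R/\ln R\to\infty$ and $q_0\ln(q_0/d)\sim\ln N$.

Suppose that $T\le(1-\varepsilon)T_0$. Since $n\le\sqrt T$, at most $b=\sqrt{1-\varepsilon}\,dq_0$ tests are positive, and $b\le T_0$ eventually. The number of possible outcomes is at most
\[
\sum_{i\le b}\binom Ti\le\Bigl(\frac{eT_0}b\Bigr)^b=N^{d(\sqrt{1-\varepsilon}+o(1))}.
\]
This is a vanishing fraction of $\binom Nd=N^{d(1-o(1))}$, so every decoder has $P_e\to1$.

For achievability, fix an item $g$ and sample $d$ other items independently. By (P1) and (P2), each contains a given $J\subseteq g$ with probability at most $q^{-|J|}$. There are $d^n$ ways to assign the tests of $g$ to the samples, so $g$ is covered with probability at most $(d/q)^n$. The samples are distinct with probability $1-o(1)$. With $n=q\sim\sqrt{1+\varepsilon}\,q_0$, inequality \eqref{eq:union} gives
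\[
P_e\le2N(d/q)^q=N^{1-\sqrt{1+\varepsilon}+o(1)},
\]
which tends to zero. \qed

\section{Proof of Theorem~\ref{thm:circuits} (Bounded-Depth Decoding)}\label{app:circuits}

Under $Q$, the tests are positive independently with probability $p_*=1-e^{-d/q}$. Write $\|\cdot\|$ for the norm of $L^2(Q)$. Functions of $Y$ are viewed as multilinear polynomials in the outcomes.

\subsection{Second Moments of Polynomials}

\begin{lemma}\label{lem:square}
Fix $\varepsilon\in(0,1)$. Take admissible parameters with $k\ge3$ and $p_*^{-n}=O((N/d^2)^{1-\varepsilon})$, and an integer $D\ge1$ with $nD\le q^{\varepsilon/4}$. For large $N$, every polynomial $G$ of degree at most $D$ satisfies
\[
\E_PG^2\le2(e\sqrt d)^n\,\|G\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the terms of \eqref{eq:expand}.} The operators $M_t$ and $\Delta_t$ do not raise degrees. For $\deg G\le D$,
\[
\|M_tG\|^2\le\frac{\|G\|^2}{p_*},\qquad\sum_t\|\Delta_tG\|^2\le\frac D{p_*}\|G\|^2 .
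\]
The first bound holds because $\|M_tG\|^2=\E_Q[G^2\mid t\in Y]$. The second holds because $p_*\|\Delta_tG\|^2=\sum_{J\ni t}\widehat G(J)^2$ in the orthonormal Fourier basis of $Q$. Iterating it gives $\sum_{|J|=j}\|\Delta_JG\|^2\le(D/p_*)^j\|G\|^2$.

Put $\beta=nD/(p_*q)=o(1)$ and $\kappa^2=p_*^{-n}\beta^k$. Let $w$ be a uniform item or a uniform word. Apply Cauchy--Schwarz to the at most $n^j$ summands of $U_j(w)$, and then (P1), to get
\begin{equation}\label{eq:U}
\E_w\|U_j(w)G\|^2\le\begin{cases}\beta^j\|G\|^2,&j<k,\\ \kappa^2\|G\|^2,&j=k.\end{cases}
\end{equation}
Since $N/d^2=\Omega(q^{k/3})$, the hypotheses give
\[
d^2\kappa^2=\frac{d^2}N\,p_*^{-n}\Bigl(\frac{nD}{p_*}\Bigr)^k=O\Bigl(\bigl(q^{-\varepsilon/12}/p_*\bigr)^k\Bigr).
\]
In particular, $(k+1)^2\kappa=o(1/d)$.

\emph{Step 2: replacing one item by a word.} On the space $V$ of polynomials of degree at most $2D$, define
\[
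\|H\|_*=\inf\Bigl\{\sum_i\|G_i\|\,\|G_i'\|:\ H=\sum_iG_iG_i'\Bigr\},
\]
where the sums are finite and all factors have degree at most $D$. This is a norm, and $\E_Q|H|\le\|H\|_*$. We use the same symbol for the induced operator norm. An operator has norm at most $a$ if it maps every such product $GG'$ to an element of norm at most $a\|G\|\|G'\|$.

Let $\mathsf A$ and $\mathsf B$ be the averages of $M_w$ over items and over words. They commute and preserve $V$. Since $M_w$ is a substitution,
\[
M_w(GG')=\sum_{i,j=0}^k(U_i(w)G)\,(U_j(w)G').
\]
A term with $i+j<k$ depends linearly on indicators $\mathbf 1\{J\subseteq w\}$ with $|J|<k$. By (P1), it has the same average over items and over words. By \eqref{eq:U} and Cauchy--Schwarz, either average of any other term has $*$-norm at most $\kappa\|G\|\|G'\|$, because $\beta^{k/2}\le\kappa\le1$. Hence
\[
\|\mathsf A-\mathsf B\|_*\le2(k+1)^2\kappa=o(1/d).
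\]
The term $i=j=0$ is $GG'$, so the same estimates give
\[
\|\mathsf B-I\|_*\le\Bigl(\kappa+\sum_{j=0}^{k-1}\beta^{j/2}\Bigr)^2-1=o(1).
\]
Thus $\mathsf B$ is invertible on $V$, and $\|\mathsf B^{-1}\mathsf A\|_*\le1+o(1/d)$.

\emph{Step 3: replacing all items.} Put $H=(\mathsf B^{-1}\mathsf A)^d(G^2)$. Then $\|H\|_*\le2\|G\|^2$ for large $N$, and
\[
\E_PG^2=(\mathsf A^d(G^2))(\varnothing)=(\mathsf B^dH)(\varnothing)=\E_WH .
\]
Throw an independent Poisson$(d)$ number of balls uniformly into each block. The occupied tests have law $Q$, and they have law $W$ given that all $n$ counts equal $d$. Each count equals $d$ with probability at least $1/(e\sqrt d)$. So $W\le(e\sqrt d)^nQ$ pointwise, and $\E_WH\le(e\sqrt d)^n\E_Q|H|$.
\end{proof}

\subsection{From Circuits to Polynomials}

The next lemma is the construction of Braverman \cite{braverman}, which builds on \cite{brs,tarui}. We include the proof because we need its $L^2$ form for a biased measure.

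We use the following theorem of Linial, Mansour and Nisan \cite{lmn}. On uniform bits, a function computed by a circuit of depth $h$ and size $s$ is within squared $L^2$ distance $2s\,2^{-D^{1/h}/20}$ of a polynomial of degree at most $D$. Their circuits are layered with negations at the inputs. For constant depth, this normal form costs a constant factor in size and depth.

\begin{lemma}\label{lem:approx}
For each $h$ there is $b=b(h)$ such that the following holds when $p_*$ is bounded away from $0$ and $1$, and $T$ and the integer $r$ are large. Let $F:\{0,1\}^T\to\{0,1\}$ have a circuit of depth $h$ and size at most $2^r$, and let $P$ be any distribution. Then some polynomial $G$ of degree at most $r^b$ satisfies
\begin{align*}
P(F=1)&\le2^{1-r}+\E_PG^2,\\
\|G\|^2&\le2Q(F=1)+6\cdot2^{-r}.
\end{align*}
\end{lemma}

\begin{proof}
Rewrite each AND gate using OR and NOT. For each OR gate and each $0\le i\le r$, draw $8r$ random subsets of its inputs, keeping each input independently with probability $2^{-i}$. Let $\mathcal E$ be the set of $y$ at which some OR gate has value one, but none of its subsets contains exactly one input of value one.

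Suppose a gate has $a\ge1$ inputs of value one, with $2^{i-1}<a\le2^i$. A subset at level $i$ contains exactly one of them with probability at least $1/(2e)$. So each $y$ lies in $\mathcal E$ with probability at most $2^r(1-\frac1{2e})^{8r}\le2^{-r}$. Fix the subsets so that $P(\mathcal E)+Q(\mathcal E)\le2^{1-r}$.

Replace each NOT gate by $1-z$. Replace each OR gate by $1-\prod_J(1-\sum_{l\in J}z_l)$, where $J$ runs over its subsets. The resulting polynomial $G_0$ equals $F$ outside $\mathcal E$. By induction on depth, its degree and $\log(1+\|G_0\|_\infty)$ are at most $r^{O_h(1)}$.

The indicator $E$ of $\mathcal E$ has a circuit of depth $O(h)$ and size $2^{O(r)}$. Choose $p'$ with denominator $2^{\lceil\log T\rceil}$ and $|p'-p_*|\le1/T$. The product law $Q'$ of density $p'$ satisfies $Q\le O(1)\,Q'$ pointwise. Under $Q'$, each input is computed by a DNF of size $O(T)$ from its own group of uniform bits, and $T\le2^r$.

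Apply \cite{lmn} to $E$ as a function of these bits, and take the conditional expectation of the approximant given the $T$ inputs. This does not increase the error. It does not increase the degree either, since the groups are independent. We obtain $\widetilde E$ of degree $r^{O_h(1)}$ with
\[
\|E-\widetilde E\|^2\le2^{-r}(1+\|G_0\|_\infty)^{-2}.
\]
Put $G=1-(1-G_0)(1-\widetilde E)$. Then $G=1$ on $F^{-1}(1)\setminus\mathcal E$, which gives the first claim. Also $1-(1-G_0)(1-E)=F\vee E$ everywhere. Hence $\|G-(F\vee E)\|^2\le2^{-r}$, which gives the second.
\end{proof}

\subsection{Completion of the Proof}

Take a decoder of depth $h$ and size at most $2^{d^\gamma}$, where $\gamma<1/4$ is chosen below. It has $N$ outputs, so $n=O(\log N)=O(d^\gamma)$. In particular, there is a point $a\in\F_q\setminus\Psi$. From now on, $P$ and $Q$ refer to the KS matrix on $\Psi\cup\{a\}$, although the decoder reads only the original $n$ blocks.

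By \eqref{eq:max} with $x=d/q$,
\[
n\ln\frac1{p_*}=\frac Td\,x\ell(x)\le(1-\varepsilon)\ln\frac N{d^2}.
\]
So $p_*^{-(n+1)}=O((N/d^2)^{1-\varepsilon})$.

Let $F=1$ when the positive tests in the new block are exactly $\{(a,f(a)):f\in\widehat S\}$. This holds whenever $\widehat S=S$. Put $r=\lceil d^{2\gamma}\rceil$. Each predicted outcome is an OR of decoder outputs, so $F$ has a circuit of depth $h+O(1)$ and size at most $2^r$. Under $Q$, the new block is independent of $\widehat S$, and therefore
\[
Q(F=1)\le\max\{p_*,1-p_*\}^q\le2^{-r}.
\]

Lemma~\ref{lem:approx} gives $G$ of degree at most $r^b$ with $\|G\|^2\le8\cdot2^{-r}$, where $b$ is an integer depending only on $h$. Choose $\gamma$ with $(1+2b)\gamma<\varepsilon/4$. Then $(n+1)r^b\le q^{\varepsilon/4}$ for large $N$, and Lemma~\ref{lem:square} yields
\[
P(F=1)\le2^{1-r}+16\,(e\sqrt d)^{n+1}2^{-r}\le2^{-r/2},
\]
because $n\log d=o(r)$. For a uniform $d$-subset, the decoder thus succeeds with probability $O(2^{-r/2})$, which is at most $2^{-d^\gamma}$ for large $N$. \qed

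\end{document}
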